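# CONVEX SELECTIONS OF THE BENSON PERTURBATION MAP AND THE GEODESIC DIAMETER OF EFFICIENT FRONTIERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimal value of a scalar convex program is a convex function of the parameter. We prove a vector form of this fact for problems with finitely many objectives whose feasible value map has a closed convex epigraph. Along a segment of parameters, any two efficient end values are joined by a continuous selection of the closure of the efficient frontier which is convex with respect to the ordering cone. If the cone in the convexity requirement is enlarged by an arbitrarily small amount, the selection can be taken Benson proper at every intermediate parameter. The end values need not be proper. As a consequence, the Pareto frontier of a compact convex subset of $[0,1]^m$ has geodesic diameter at most $2m-2$, and this constant is best possible. At interior parameters and Benson proper base points and directions, we also obtain Lipschitz selections of the second-order composed contingent derivative along segments, convex for the enlarged cone. With two parameters convex selections may fail to exist. For compact convex problems in finitely many parameters, there are always selections that are subharmonic for the enlarged cone.

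**Key words:** *sensitivity analysis, proper perturbation map, Benson proper efficiency, convex selection, second-order composed contingent derivative, geodesic diameter*

**Mathematics Subject Classification:** *49J53, 52A20, 90C29, 90C31*

## 1 Introduction

Much of the sensitivity theory of scalar convex programming comes from one fact: the optimal value is a convex function of the parameter. Along a line it therefore has one-sided derivatives, these have locally bounded variation, and the second derivative exists and is nonnegative almost everywhere. In vector optimization the optimal value is replaced by the efficient set of a feasible value map $F$, ordered by a cone $C$. Convexity of the problem means that $F+C$ has a convex graph. Under this hypothesis Tanino [22] computed the contingent derivative of the perturbation map at normally efficient points; see also [11, 20]. However, efficient sets need be neither convex nor closed, and convexity of $F+C$ does not directly tell us how an individual efficient value can move.

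Second-order sensitivity has been studied through parabolic derivatives [23] and through the composed contingent derivative of [10, 24]. Liang, Wan and He [12] compared the composed derivative of the Benson perturbation map $G$ with the Benson proper points of the composed derivative of $F$. One of their inclusions uses domination hypotheses, and the other uses convexity and normality. They close by asking for weaker conditions and for stability results. More recently, Bao and Cao [2] obtained exact second-order formulas under uniform Henig efficiency and second-order regularity of the data. These results describe derivatives at a given point. They leave open whether a nonsmooth convex problem has branches of efficient values that behave like a scalar value function.

We show that it does. Let $F:[0,1]\to 2^{\mathbb R^m}$ have a closed convex epigraph, and let $a$ and $b$ be efficient points of $F(0)$ and $F(1)$. Theorem 3.4 gives a continuous $C$-convex curve $y$ from $a$ to $b$ with $y(t)\in\operatorname{cl}G(t)$ for $0<t<1$. For the Pareto order this says that *all $m$ objectives are convex functions of the parameter at the same time*. The closure can be removed if convexity is required for a slightly larger cone. The curve satisfies a second-order estimate which involves no bound on trade-offs.

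The theorem is of interest even when $F$ is constant. Connectedness and contractibility of efficient sets of convex sets are classical subjects [13, 14, 16], but those results do not bound the length of a connecting path. Length bounds are known for self-contracted curves, which include Euclidean descent curves of convex functions [21], but such curves are not required to stay efficient. We prove that the efficient set of every compact convex set in $\mathbb R^m$ is rectifiably connected. For the Pareto order and subsets of $[0,1]^m$, the optimal bound on its geodesic diameter is $2m-2$. We have not found the selection theorem or this bound in the literature.

The proof regards second differences of a discretized selection as excess supplies, and scalarizing weights as prices. Convexity of the problem then becomes a weak form of Walras' law. The fixed point argument is that of Gale [6], Nikaidô [15] and Debreu [5], and the enlargement of the ordering cone follows Henig [7].

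Section 2 collects definitions and facts about convex curves. Section 3 proves the selection theorem, applies it to geodesics and composed derivatives, and treats several parameters. Section 4 lists questions that remain open.

## 2 Preliminaries

Throughout, $X$ is a Banach space and $Y=\mathbb R^m$, $m\ge2$, has the Euclidean norm $|\cdot|$. The cone $C\subset Y$ is closed, convex and pointed, with nonempty interior. In the main theorems of [12] the cone has a compact base and interior points, which also makes $Y$ finite-dimensional.

For $V\subset Y$ put $V^+=\{\lambda:\langle\lambda,v\rangle\ge0\ \text{for all }v\in V\}$. We say that $y$ *minimizes $\lambda$ on $A$* if $y\in A$ and $\langle\lambda,y\rangle\le\langle\lambda,z\rangle$ for all $z\in A$. If $K\neq\{0\}$ is a closed convex pointed cone and $\mu\in\operatorname{int}K^+$, then
$$\kappa(\mu,K):=\min\{\langle\mu,k\rangle:k\in K,\ |k|=1\}>0,\qquad |k|\le\frac{\langle\mu,k\rangle}{\kappa(\mu,K)}\quad(k\in K).\tag{2.1}$$

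For $F:X\to2^Y$ we write $F_+(x)=F(x)+C$ and $\operatorname{epi}F=\operatorname{gph}F_+$. The map $F$ is *$C$-convex* if $\operatorname{epi}F$ is convex. A map given on a subset of $X$ has empty values elsewhere.

**Definition 2.1** ([4, 13]). A point $y\in A\subset Y$ belongs to $\operatorname{Min}_KA$ if $A\cap(y-K)=\{y\}$. It is *Benson proper*, written $y\in\operatorname{PrMin}(A,C)$, if
$$\operatorname{cl}\operatorname{cone}(A+C-y)\cap(-C)=\{0\}.$$

The efficient value map and the Benson perturbation map are
$$E(x)=\operatorname{Min}_CF(x),\qquad G(x)=\operatorname{PrMin}(F(x),C).$$
We have $G(x)\subset E(x)$. Neither set changes when $F$ is replaced by $F_+$; for $G$ see [12, Lemma 3.9].

**Lemma 2.2** ([4], [19, Section 3.4]). *If $A+C$ is convex, then $y\in\operatorname{PrMin}(A,C)$ if and only if $y$ minimizes some $\lambda\in\operatorname{int}C^+$ on $A+C$.*

**Definition 2.3** ([1, 10, 24]). The contingent cone $T(S,z)$ consists of the limits of sequences $w_n$ such that $z+t_nw_n\in S$ for some $t_n\downarrow0$. The contingent derivative and the second-order composed contingent derivative of $F$ are given by
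$$\operatorname{gph}DF(\hat x,\hat y)=T(\operatorname{gph}F,(\hat x,\hat y)),$$
$$\operatorname{gph}D''F(\hat x,\hat y,\hat u,\hat v)=T\big(T(\operatorname{gph}F,(\hat x,\hat y)),(\hat u,\hat v)\big).$$

**Lemma 2.4.** *Let $\operatorname{epi}F$ be closed and convex, and let $\hat x\in\operatorname{int}\operatorname{dom}F$.*

(i) *If $(x_n,y_n,\lambda_n)\to(\hat x,\hat y,\lambda)$ and $y_n$ minimizes $\lambda_n$ on $F_+(x_n)$, then $\hat y$ minimizes $\lambda$ on $F_+(\hat x)$.*

(ii) *If $\hat y$ minimizes $\mu$ on $F_+(\hat x)$, there is $q\in X^*$ such that $\langle\mu,y-\hat y\rangle\ge q(x-\hat x)$ for all $(x,y)\in\operatorname{epi}F$.*

*Proof.* By the Robinson–Ursescu theorem [17], $\operatorname{dist}(z,F_+(x))\to0$ as $x\to\hat x$, for every $z\in F_+(\hat x)$. Together with closedness, this gives (i). It also shows that the convex function $x\mapsto\inf\langle\mu,F_+(x)\rangle$ is bounded above near $\hat x$. Being finite at $\hat x$, this function has a subgradient there, which gives (ii). □

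**Definition 2.5.** A *dilation* of $C$ is a closed convex pointed cone $K$ with $C\setminus\{0\}\subset\operatorname{int}K$. For a closed convex cone $K$, a single-valued map $y$ on a convex set is *$K$-convex* if
$$(1-\theta)y(s)+\theta y(t)-y((1-\theta)s+\theta t)\in K\qquad(0\le\theta\le1)$$
for all $s,t$. Equivalently, $\langle\lambda,y\rangle$ is convex for every $\lambda\in K^+$.

We use the following family of cones. Given $\mu\in\operatorname{int}C^+$, choose $e\in\operatorname{int}C$ with $\langle\mu,e\rangle=1$, and put
$$W_0=\{\lambda\in C^+:\langle\lambda,e\rangle=1\},\qquad W_\varepsilon=(1-\varepsilon)W_0+\varepsilon\mu,\qquad K_\varepsilon=W_\varepsilon^+\qquad(0\le\varepsilon\le\tfrac12).$$
The set $W_0$ is compact and convex, and $\mu$ lies in its relative interior. As $\varepsilon\downarrow0$, the relative interiors of the sets $W_\varepsilon$ increase to that of $W_0$. Hence:

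- **(K1)** $K_0=C$, the cones $K_\varepsilon$ increase with $\varepsilon$, and $K_\varepsilon=\bigcap_{\eta>\varepsilon}K_\eta$ for $\varepsilon<\frac12$.
- **(K2)** $K_\varepsilon^+=\operatorname{cone}W_\varepsilon$ and $\mu\in\operatorname{int}K_\varepsilon^+$. For $\varepsilon>0$ we have $W_\varepsilon\subset\operatorname{int}C^+$.
- **(K3)** Given $\lambda\in\operatorname{int}C^+$ and a dilation $K$, we have $\lambda\in\operatorname{int}K_\varepsilon^+$ and $K_\varepsilon\subset K$ for all small $\varepsilon$.

Below, $y'$ is the right derivative of a curve $y$, $|dy'|$ is the variation measure of $y'$, and $\operatorname{len}(y)$ is the length of $y$.

**Lemma 2.6.** *Let $K\ne\{0\}$ be a closed convex pointed cone, $\mu\in\operatorname{int}K^+$ and $\kappa=\kappa(\mu,K)$.*

(i) *A $K$-convex curve $y:[\alpha,\beta]\to Y$ is locally Lipschitz on $(\alpha,\beta)$ and has one-sided derivatives there. For $\alpha<s<t<\beta$,*
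$$y'(t)-y'(s)\in K,\qquad |y'(t)-y'(s)|\le\kappa^{-1}\langle\mu,y'(t)-y'(s)\rangle.\tag{2.2}$$

(ii) *If $y$ is also continuous on $[\alpha,\beta]$ and $\Gamma=\langle\mu,\,y(\alpha)+y(\beta)-2y(\frac{\alpha+\beta}2)\rangle$, then*
$$\int_{(\alpha,\beta)}\min\{t-\alpha,\beta-t\}\,|dy'|(t)\le\frac\Gamma\kappa,\qquad \operatorname{len}(y)\le|y(\beta)-y(\alpha)|+\frac{2\Gamma}\kappa .$$

(iii) *A uniformly bounded sequence of $K$-convex curves on $[0,1]$ has a subsequence converging at every point, and locally uniformly on $(0,1)$. If these curves and their limit are continuous on $[0,1]$, their lengths, in any norm, converge to the length of the limit.*

*Proof.* The cone $K^+$ contains a basis of $Y$. Thus (i) and the first assertion of (iii) follow from (2.1) and the corresponding facts for real convex functions [18].

For (ii), put $\varphi=\langle\mu,y\rangle$ and $c=(\alpha+\beta)/2$. Then
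$$\int_{(\alpha,\beta)}\min\{t-\alpha,\beta-t\}\,d\varphi'(t)=\int_\alpha^\beta|\varphi'(t)-\varphi'(c)|\,dt=\Gamma .$$
By (2.2) we obtain the first estimate, and also $\int|y'(t)-y'(c)|\,dt\le\Gamma/\kappa$. The latter implies
$$(\beta-\alpha)|y'(c)|\le|y(\beta)-y(\alpha)|+\Gamma/\kappa,$$
and the length estimate follows.

It remains to prove convergence of lengths. On $[\delta,1-\delta]$ the derivatives converge boundedly almost everywhere, so the lengths converge there. On $[0,\delta]$, apply (ii) to each curve. The resulting bounds converge to the same expression for the limit curve, which tends to zero with $\delta$ by continuity. The interval $[1-\delta,1]$ is treated in the same way. □

## 3 Convex Selections of the Perturbation Map

We begin with a discrete statement, proved by the equilibrium argument of [5, 6, 15].

**Lemma 3.1.** *Let $J\subset I$ be finite sets. Let $A_i$ $(i\in I)$ and $V_i$ $(i\in J)$ be nonempty compact convex subsets of $Y$, and let numbers $p_{ij}\ge0$ satisfy*
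$$\sum_{j\in I}p_{ij}A_j\subset A_i\qquad(i\in J).\tag{3.1}$$
*Fix $y_i\in A_i$ for $i\in I\setminus J$. Then there are $y_i\in A_i$ and $\lambda_i\in V_i$, $i\in J$, such that $y_i$ minimizes $\lambda_i$ on $A_i$ and*
$$d_i(y):=\sum_{j\in I}p_{ij}y_j-y_i\in V_i^+\qquad(i\in J).$$

*Proof.* On the compact convex set $\prod_{i\in J}(A_i\times V_i)$ consider the correspondence
$$(y_i,\lambda_i)_{i\in J}\longmapsto\prod_{i\in J}\Big(\operatorname*{argmin}_{z\in A_i}\langle\lambda_i,z\rangle\times\operatorname*{argmin}_{\lambda\in V_i}\langle\lambda,d_i(y)\rangle\Big).$$
It has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem [9]. At this point $y_i$ minimizes $\lambda_i$ on $A_i$. By (3.1), $\langle\lambda_i,d_i(y)\rangle\ge0$. Since $\lambda_i$ minimizes $d_i(y)$ on $V_i$, the same inequality holds for every $\lambda\in V_i$. □

**Lemma 3.2.** *Let $F:[0,1]\to2^Y$ have a closed convex epigraph, and let $E(0)\ne\emptyset$. Then some $\mu\in\operatorname{int}C^+$ is bounded below on $P=\bigcup_tF_+(t)$.*

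*Proof.* The set $P$ is convex, and it is closed because $[0,1]$ is compact. Let $R$ be its recession cone, let $a\in E(0)$, and let $d\in R$. There are $t_n$ with $(t_n,a+nd)\in\operatorname{epi}F$. Convexity gives $(t_n/n,a+d)\in\operatorname{epi}F$, and hence $a+d\in F_+(0)$. Therefore $R\cap(-C)=\{0\}$.

Separating $R$ from a compact base of $-C$ shows that $R^+$ meets $\operatorname{int}C^+$. The functionals bounded below on $P$ are dense in $R^+$ [18, Corollary 14.2.1], so one of them lies in $\operatorname{int}C^+$. □

In the next lemma the dilation depends on the parameter. This allows us to reach end values that are not proper.

**Lemma 3.3.** *Let $F:[0,1]\to2^Y$ have a closed convex epigraph. Let $\mu\in\operatorname{int}C^+$ be bounded below on $\bigcup_tF_+(t)$, and form $W_\varepsilon$ and $K_\varepsilon$ from $\mu$. Let $\varepsilon:[0,1]\to[0,\frac12)$ be continuous and positive on $(0,1)$, and let*
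$$a\in\operatorname{Min}_{K_{\varepsilon(0)}}F_+(0),\qquad b\in\operatorname{Min}_{K_{\varepsilon(1)}}F_+(1).$$
*Then there is a continuous $K_{\max\varepsilon}$-convex curve $y:[0,1]\to Y$ from $a$ to $b$ such that, for $0<t<1$, $y(t)$ minimizes some element of $W_{\varepsilon(t)}$ on $F_+(t)$. Moreover $|y|\le\rho$, where $\rho$ does not depend on the function $\varepsilon$.*

*Proof.* *Step 1: discretization.* Put $\ell(t)=(1-t)a+tb\in F_+(t)$. Let $c_0$ be a lower bound of $\mu$ on $\bigcup_tF_+(t)$, and set
$$\rho=\max_t|\ell(t)|+\frac{\max_t\langle\mu,\ell(t)\rangle-c_0}{\kappa(\mu,K_{1/2})}.$$
For $N\ge2$ let
$$A_i=\{z\in F_+(i/N):|z|\le\rho+1\}\quad(0\le i\le N),\qquad V_i=W_{\varepsilon(i/N)}\quad(0<i<N).$$
These sets are nonempty, compact and convex, and $\frac12A_{i-1}+\frac12A_{i+1}\subset A_i$. Apply Lemma 3.1 with $y_0=a$ and $y_N=b$. For $0<i<N$ we obtain points $y_i$ minimizing some $\lambda_i\in V_i$ on $A_i$, with
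$$y_{i-1}-2y_i+y_{i+1}\in K_{\varepsilon(i/N)}.$$

Let $y^N$ be the piecewise affine curve with $y^N(i/N)=y_i$. It is a selection of $F_+$, and for $0\le\eta\le\frac12$,
$$y^N\ \text{is }K_\eta\text{-convex on every interval on which }\varepsilon\le\eta.\tag{3.2}$$
In particular $\ell(t)-y^N(t)\in K_{1/2}$. Since $\langle\mu,y^N(t)\rangle\ge c_0$, inequality (2.1) gives $|y^N(t)|\le\rho$. The constraint $|z|\le\rho+1$ is thus inactive at $y_i$. By convexity, $y_i$ minimizes $\lambda_i$ on all of $F_+(i/N)$.

*Step 2: passage to the limit.* By Lemma 2.6(iii), a subsequence of $y^N$ converges to a curve $y$, pointwise on $[0,1]$ and locally uniformly on $(0,1)$. The curve $y$ is a selection of $F_+$, takes the end values $a$ and $b$, is bounded by $\rho$, and inherits (3.2).

Fix $t\in(0,1)$ and choose nodes $i_N/N\to t$. Along a further subsequence, the corresponding weights converge to some $\lambda\in W_{\varepsilon(t)}$. By Lemma 2.4(i), $y(t)$ minimizes $\lambda$ on $F_+(t)$.

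*Step 3: continuity at the ends.* Let $z$ be a cluster point of $y(t)$ as $t\downarrow0$. Then $z\in F_+(0)$. Given $\eta\in(\varepsilon(0),\frac12]$, choose $\delta>0$ with $\varepsilon\le\eta$ on $[0,\delta]$. By (3.2),
$$(1-t/\delta)a+(t/\delta)y(\delta)-y(t)\in K_\eta\qquad(0<t<\delta),$$
and so $a-z\in K_\eta$. Now (K1) gives $a-z\in K_{\varepsilon(0)}$, and minimality of $a$ gives $z=a$. As $y$ is bounded, it is continuous at $0$. The same argument applies at $1$. □

We can now prove the main result.

**Theorem 3.4.** *Let $F:[0,1]\to2^Y$ have a closed convex epigraph, and let $a\in E(0)$ and $b\in E(1)$.*

(i) *For every dilation $K$ of $C$ there is a continuous $K$-convex curve $y:[0,1]\to Y$ from $a$ to $b$ with*
$$y(t)\in G(t)\qquad(0<t<1).$$

(ii) *There is a continuous $C$-convex curve $y:[0,1]\to Y$ from $a$ to $b$ with*
$$y(t)\in\operatorname{cl}G(t)\qquad(0<t<1).$$
*It can be chosen as the pointwise limit of curves as in* (i) *whose lengths, in any norm, converge to its length.*

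(iii) *Let $\nu\in\operatorname{int}C^+$, $\kappa=\kappa(\nu,C)$, $z=\frac12(a+b)$, and*
$$\gamma=\sup\{\langle\nu,z-w\rangle:\ w\in F(\tfrac12),\ z-w\in C\}.\tag{3.3}$$
*The curve in* (ii) *satisfies*
$$\int_{(0,1)}\min\{t,1-t\}\,|dy'|(t)\le\frac{2\gamma}\kappa,\qquad\operatorname{len}(y)\le|b-a|+\frac{4\gamma}\kappa .$$

*Proof.* Take $\mu$ from Lemma 3.2. For $0<\eta<\frac12$, apply Lemma 3.3 with $\varepsilon(t)=\eta t(1-t)$. This is permitted because $K_{\varepsilon(0)}=K_{\varepsilon(1)}=C$. We obtain a continuous $K_\eta$-convex curve $y_\eta$ from $a$ to $b$. By (K2) and Lemma 2.2, $y_\eta(t)\in G(t)$ for $0<t<1$. For small $\eta$ we have $K_\eta\subset K$, which proves (i).

The curves $y_\eta$ are uniformly bounded and $K_{1/2}$-convex. Along some sequence $\eta_n\downarrow0$ they converge pointwise to a curve $y$. This curve is $K_\eta$-convex for every $\eta>0$, and hence $C$-convex. It is a selection of $F_+$, and $y(t)\in\operatorname{cl}G(t)$ for $0<t<1$. Step 3 of the preceding proof shows that it is continuous at the ends. The lengths converge by Lemma 2.6(iii), so (ii) holds.

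Finally, $y(\frac12)\in F_+(\frac12)$ and $z-y(\frac12)\in C$. Consequently $\langle\nu,a+b-2y(\frac12)\rangle\le2\gamma$, and Lemma 2.6(ii) gives (iii). □

**Remark 3.5.** If every $E(t)$ is closed, the curve in (ii) consists of efficient points. This happens, for example, when the values of $F$ are polytopes. The number $\gamma$ is the value of Benson's efficiency test [3] at the midpoint $z$. Thus one scalar program controls the weighted variation of the velocity along the whole branch.

The next example illustrates Theorem 3.4 and marks three limits of its conclusion.

**Example 3.6.** Let $C=\mathbb R^2_+$.

(a) Let $F(t)=\{y:y_2\ge y_1^2,\ y_2\ge t\}$. Then $E(t)=\{(s,s^2):s\le-\sqrt t\}$. The improper point $a=(0,0)$ is joined to $b=(-1,1)$ by the $C$-convex selection $y(t)=(-\sqrt t,t)$. No Lipschitz selection of $E$ starts at $a$.

(b) Let $F(t)=\{y:y_2\ge y_1^2\}$ and $a=b=(0,0)$. A $C$-convex selection of $F_+$ joining these points is constant, and hence is nowhere Benson proper. So one cannot take $K=C$ in (i).

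(c) Let $F(t)=\{y:y_1\ge|2t-1|,\ y_1+y_2\ge0\}$. Then $G(t)=\{(s,-s):s\ge|2t-1|\}$. If $K$ contains neither $(1,-1)$ nor $(-1,1)$, every $K$-convex selection of $G$ is affine, so it has $s\ge1$. It misses $(0,0)\in G(\frac12)$. Thus a value at an intermediate parameter cannot in general be prescribed.

We now take $F$ constant. The first consequence characterizes compact efficient frontiers.

**Corollary 3.7.** *A nonempty compact set $S\subset Y$ is the efficient set of a compact convex set if and only if $\operatorname{Min}_CS=S$ and any two points of $S$ are joined in $S$ by a continuous $C$-convex curve.*

*Proof.* Necessity follows from Theorem 3.4(ii). Conversely, the curves show that $S+C$ is convex. Hence $\operatorname{conv}S+C=S+C$, and $\operatorname{Min}_C\operatorname{conv}S=\operatorname{Min}_CS=S$. □

For $a,b\in S$, let $d_S(a,b)$ be the infimum of the lengths of continuous curves in $S$ joining $a$ to $b$. The *geodesic diameter* of $S$ is $\sup_{a,b}d_S(a,b)$.

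**Theorem 3.8.** *Let $A\subset Y$ be nonempty, compact and convex, and let $S=\operatorname{Min}_CA$.*

(i) *Let $\nu\in\operatorname{int}C^+$ be a unit vector and $\kappa=\kappa(\nu,C)$. For $a,b\in S$, with $\gamma$ given by* (3.3) *for $F\equiv A$,*
$$d_S(a,b)\le|a-b|+\frac{4\gamma}\kappa\le\Big(1+\frac4\kappa\Big)\operatorname{diam}A .$$
*The metric $d_S$ induces the Euclidean topology on $S$.*

(ii) *If $C=\mathbb R^m_+$ and $A\subset[0,1]^m$, then the geodesic diameter of $S$ is at most $2m-2$ in every $\ell_p$ norm, $1\le p\le\infty$. For each $m$ and $p$, this constant is best possible.*

*Proof.* Let $y$ be the curve of Theorem 3.4(ii) for $F\equiv A$. The approximating curves lie in $S$, so
$$d_S(a,b)\le\operatorname{len}(y)\tag{3.4}$$
in any norm.

(i) The inequalities follow from (3.4), Theorem 3.4(iii) and $\gamma\le\operatorname{diam}A$. Suppose that $b_n\to a$ in $S$, and let $w_n\in A$ attain the corresponding suprema $\gamma_n$ in (3.3). Every cluster point $w$ of $(w_n)$ satisfies $a-w\in C$, so $w=a$. Thus $\gamma_n\to0$ and $d_S(a,b_n)\to0$. Since $d_S(a,b)\ge|a-b|$, the topologies agree.

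(ii) Each coordinate of $y$ is a continuous convex function with values in $[0,1]$. Its variation is at most $2$, and at most $1$ if it is monotone.

Some coordinate is nondecreasing. Otherwise convexity would give $y_j(t)<a_j$ for all $j$ and all small $t>0$, contrary to $a\in S$. Likewise, efficiency of $b$ shows that some coordinate is nonincreasing. Hence either two different coordinates are monotone or one coordinate is constant. In both cases the $\ell_1$ length of $y$ is at most $2m-2$. By (3.4), the bound holds for every $p$.

To prove optimality, let $N\ge4$ be an integer, put $n_j=N^j$, and define $\sigma:[0,1]\to[0,1]^m$ by
$$\sigma_j(t)=t^{n_j}+(1-t)^{n_j}\quad(j\le m-2),\qquad\sigma_{m-1}(t)=t^{n_{m-1}},\qquad\sigma_m(t)=(1-t)^{n_m}.$$
All coordinates are convex. Of the last two, one increases strictly and the other decreases strictly. So $\sigma$ is injective and no point of its image $S_N$ dominates another. By the proof of Corollary 3.7, the arc $S_N$ is the efficient set of $\operatorname{conv}S_N$.

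The intervals $I_j=[N^{-j-1/2},N^{-j+1/2}]$, $1\le j\le m$, lie in $[0,\frac12]$ and have disjoint interiors. On $I_j$ the function $(1-t)^{n_j}$ falls from at least $1-N^{-1/2}$ to at most $\exp(-\sqrt N)$, while $t^{n_j}\le2^{-N}$. Thus, as $N\to\infty$, the coordinate $\sigma_j$ changes by $1-o(1)$ on $I_j$ for $j\ne m-1$, and on $1-I_j$ for $j\ne m$. These are $2m-2$ nonoverlapping intervals. The $\ell_\infty$ length of the arc $S_N$ is therefore at least $2m-2-o(1)$. Any curve in $S_N$ joining its ends is at least as long, in every $\ell_p$ norm. □

**Remark 3.9.** For $C=\mathbb R^m_+$ and $\nu=m^{-1/2}(1,\dots,1)$ we have $\kappa=m^{-1/2}$. The sets $\operatorname{conv}S_N$ have Euclidean diameter at most $\sqrt m$. Hence the supremum of the ratio between the Euclidean geodesic diameter of $S$ and $\operatorname{diam}A$ lies between $(2m-2)/\sqrt m$ and $1+4\sqrt m$.

We return to sensitivity. For proper end values at interior parameters, the regularity extends to the ends of the segment.

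**Theorem 3.10.** *Let $F:X\to2^Y$ have a closed convex epigraph. Let $x_0,x_1\in\operatorname{int}\operatorname{dom}F$, $a\in G(x_0)$ and $b\in G(x_1)$, and put $x_t=(1-t)x_0+tx_1$. For every dilation $K$ there is a Lipschitz $K$-convex curve $y$ from $a$ to $b$ such that $y(t)\in G(x_t)$ for all $t\in[0,1]$ and $y'$ has bounded variation on $(0,1)$.*

*Proof.* By Lemma 2.2, there are $\mu,\nu\in\operatorname{int}C^+$ such that $a$ minimizes $\mu$ on $F_+(x_0)$ and $b$ minimizes $\nu$ on $F_+(x_1)$. Lemma 2.4(ii) gives $L\ge0$ with
$$\langle\mu,z-a\rangle\ge-Lt,\qquad\langle\nu,z-b\rangle\ge-L(1-t)\qquad(z\in F_+(x_t),\ 0\le t\le1).\tag{3.5}$$
Form the cones $K_\varepsilon$ from $\mu$. Choose $\varepsilon\in(0,\frac12)$ with $K_\varepsilon\subset K$ and $\nu\in\operatorname{int}K_\varepsilon^+$. Then $a$ and $b$ are $K_\varepsilon$-minimal. Lemma 3.3, with this constant $\varepsilon$, gives a continuous $K_\varepsilon$-convex selection $y$ of $t\mapsto G(x_t)$ joining them.

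By (3.5) and convexity, $\langle\mu,y'\rangle\ge-L$ and $\langle\nu,y'\rangle\le L$ on $(0,1)$. Apply (2.2) with $\mu$ on $(0,\frac12]$ and with $\nu$ on $[\frac12,1)$. It follows that $y'$ has bounded variation. In particular $y'$ is bounded, so $y$ is Lipschitz. □

To apply this to composed derivatives, we need to pass from a convex problem to its derivative. The inclusion below is obtained by the usual domination argument, as in [12, 22], carried out with a dilated cone.

**Lemma 3.11.** *Let $F:X\to2^Y$ have a closed convex epigraph, $\hat x\in\operatorname{int}\operatorname{dom}F$ and $\hat y\in G(\hat x)$. Then $F_1=DF_+(\hat x,\hat y)$ has a closed convex graph, $F_1+C=F_1$ and $\operatorname{dom}F_1=X$. Moreover,*
$$\emptyset\ne\operatorname{PrMin}(F_1(u),C)\subset DG(\hat x,\hat y)(u)\qquad(u\in X).$$

*Proof.* The graph of $F_1$ is $\operatorname{cl}\operatorname{cone}(\operatorname{epi}F-(\hat x,\hat y))$, which gives the first three assertions. Let $\hat y$ minimize $\mu\in\operatorname{int}C^+$ on $F_+(\hat x)$, and take $q$ from Lemma 2.4(ii). Then $\langle\mu,v\rangle\ge q(u)$ on $\operatorname{gph}F_1$. Thus $\mu$ is bounded below on each value of $F_+$ and of $F_1$. Form the cones $K_\varepsilon$ from $\mu$.

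Let $A$ be one of these values, $z\in A$ and $0<\varepsilon\le\frac12$. By (2.1), the set $A\cap(z-K_\varepsilon)$ is compact. A minimizer $z'$ of $\mu$ on it belongs to $\operatorname{Min}_{K_\varepsilon}A$. Separating $A$ from $z'-\operatorname{int}K_\varepsilon$, we see that $z'$ minimizes a nonzero element of $K_\varepsilon^+$ on $A$. By (K2) and Lemma 2.2,
$$A\subset\operatorname{PrMin}(A,C)+K_\varepsilon.\tag{3.6}$$
In particular $\operatorname{PrMin}(F_1(u),C)\ne\emptyset$.

Now let $v$ minimize $\lambda\in\operatorname{int}C^+$ on $F_1(u)$, and choose $\varepsilon>0$ with $\lambda\in\operatorname{int}K_\varepsilon^+$. There are $t_n\downarrow0$ and $(u_n,v_n)\to(u,v)$ with $\hat y+t_nv_n\in F_+(\hat x+t_nu_n)$. By (3.6) there are $k_n\in K_\varepsilon$ such that
$$\hat y+t_n(v_n-k_n)\in G(\hat x+t_nu_n).$$
Since $\langle\mu,k_n\rangle\le\langle\mu,v_n\rangle-q(u_n)$, the sequence $(k_n)$ is bounded. Every cluster point $k$ lies in $K_\varepsilon$ and satisfies $v-k\in F_1(u)$. Hence $\langle\lambda,k\rangle\le0$, which forces $k=0$. Thus $v\in DG(\hat x,\hat y)(u)$. □

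**Theorem 3.12.** *Let $F:X\to2^Y$ have a closed convex epigraph. Let $\hat x\in\operatorname{int}\operatorname{dom}F$, $\hat y\in G(\hat x)$, $\hat u\in X$ and $\hat v\in\operatorname{PrMin}(DF_+(\hat x,\hat y)(\hat u),C)$. Put*
$$G_2(x)=\operatorname{PrMin}\big(D''F_+(\hat x,\hat y,\hat u,\hat v)(x),C\big).$$
*Then*
$$\emptyset\ne G_2(x)\subset D''G(\hat x,\hat y,\hat u,\hat v)(x)\qquad(x\in X).$$
*Furthermore, let $x_0,x_1\in X$, $a\in G_2(x_0)$, $b\in G_2(x_1)$, and let $K$ be a dilation. There is a Lipschitz $K$-convex curve $y$ from $a$ to $b$, with derivative of bounded variation, such that*
$$y(t)\in G_2((1-t)x_0+tx_1)\qquad(0\le t\le1).$$

*Proof.* Let $F_1$ be as in Lemma 3.11, and let $G_1(u)=\operatorname{PrMin}(F_1(u),C)$. That lemma gives $\operatorname{gph}G_1\subset T(\operatorname{gph}G,(\hat x,\hat y))$. It also applies to $F_1$ at $(\hat u,\hat v)$, where the contingent derivative is $F_2=D''F_+(\hat x,\hat y,\hat u,\hat v)$. Hence $G_2$ has nonempty values and
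$$\operatorname{gph}G_2\subset T(\operatorname{gph}G_1,(\hat u,\hat v))\subset T\big(T(\operatorname{gph}G,(\hat x,\hat y)),(\hat u,\hat v)\big).$$
Since $F_2$ has a closed convex epigraph and domain $X$, Theorem 3.10 applied to $F_2$ gives the curve. □

Theorem 3.12 is a stability statement of the kind asked for in [12], for the part $G_2$ of the composed derivative and along segments. It assumes neither minicompleteness nor normality. The reverse inclusion, for which [12] assumes normality, is not asserted.

The following example shows that convex selections cannot be expected in two parameters, even for a linear problem with two objectives.

**Example 3.13.** Let $X=Y=\mathbb R^2$, $C=\mathbb R^2_+$ and
$$F(x)=\{y:y_1\ge|x_1|,\ y_2\ge|x_2|,\ y_1+y_2\ge1\}.$$
Then $G(\pm1,0)=\{(1,0)\}$, $G(0,\pm1)=\{(0,1)\}$ and $G(0,0)=\{(\theta,1-\theta):0\le\theta\le1\}$. Suppose that $y$ is a $K$-convex selection of $G$ on $[-1,1]^2$, with $y(0,0)=(\theta,1-\theta)$. Convexity along the two axes gives
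$$(1-\theta)(1,-1)\in K,\qquad\theta(-1,1)\in K .$$
This is impossible for $K=C$, and for every dilation containing neither $(1,-1)$ nor $(-1,1)$.

In one variable, convexity is the same as subharmonicity. It is the latter property that persists for several parameters.

**Theorem 3.14.** *Let $Q\subset\mathbb R^n$ be compact and convex, with nonempty interior $\Omega$. Let $F:Q\to2^Y$ be $C$-convex, with nonempty values and compact graph. For every dilation $K$ there is a map $y:\Omega\to Y$ such that $y(x)\in G(x)$ for every $x\in\Omega$ and $\langle\lambda,y\rangle$ is subharmonic for every $\lambda\in K^+$.*

*Proof.* The epigraph of $F$ is closed. Fix $\mu\in\operatorname{int}C^+$ and $\varepsilon>0$ with $K_\varepsilon\subset K$. Let $B$ be a closed ball containing all values of $F$.

For small $h>0$, let $I=Q\cap h\mathbb Z^n$, and let $J$ consist of the nodes whose $2n$ neighbours lie in $Q$. Apply Lemma 3.1 with $A_x=F_+(x)\cap B$, $V_x=W_\varepsilon$, averaging over the neighbours, and arbitrary values on $I\setminus J$. We obtain a map $y_h:I\to B$. Since $F(x)\subset A_x$, for $x\in J$ the point $y_h(x)$ minimizes an element of $W_\varepsilon$ on $F_+(x)$. Also $\Delta_hy_h(x)\in K_\varepsilon$ on $J$, where $\Delta_h$ is the discrete Laplacian.

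Fix $\lambda\in W_\varepsilon$ and put $u=\langle\lambda,y_h\rangle+c$, where $c$ is independent of $h$ and makes $u\ge0$. On $J$,
$$h^{-2}\sum_{x'\sim x}(u(x')-u(x))^2=\Delta_h(u^2)(x)-2u(x)\Delta_hu(x)\le\Delta_h(u^2)(x).$$
Multiply by $h^n\zeta(x)$, where $0\le\zeta\in C_c^\infty(\Omega)$, and sum by parts. For small $h$ the right side becomes $h^n\sum u^2\Delta_h\zeta$, which is bounded independently of $h$.

Extend $y_h$ as a step function on the grid cubes. As $W_\varepsilon$ spans $Y$, the last bound and the Cauchy–Schwarz inequality show that these functions have uniformly bounded variation on compact subsets of $\Omega$. Along a sequence $h\to0$ they therefore converge almost everywhere to a bounded map $y$. By Lemma 2.4(i),
$$y(x)\ \text{minimizes an element of }W_\varepsilon\text{ on }F_+(x)\tag{3.7}$$
for almost every $x$. Summation by parts also gives $\Delta\langle\lambda,y\rangle\ge0$ in the sense of distributions, for all $\lambda\in W_\varepsilon$.

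A locally integrable function with nonnegative distributional Laplacian agrees almost everywhere with a subharmonic function, namely the limit of its averages over shrinking balls [8, Section 3.2]. Redefine $y$ everywhere by this limit. Then $\langle\lambda,y\rangle$ is subharmonic for every $\lambda\in K_\varepsilon^+\supset K^+$.

Every point is a Lebesgue point of a bounded subharmonic function, by upper semicontinuity and the submean inequality. Hence every $(x,y(x))$ is a limit of points $(x_j,y(x_j))$ at which (3.7) holds. By Lemma 2.4(i), (3.7) holds at every $x\in\Omega$. Finally, (K2) and Lemma 2.2 give $y(x)\in G(x)$. □

## 4 Conclusions and Perspectives

For problems with finitely many objectives and a closed convex epigraph, convexity of the scalar value function has a counterpart along every segment of parameters. Any two efficient end values are joined by a $C$-convex branch of the closed frontier, and by branches that are Benson proper in between and convex for an arbitrarily small dilation of $C$. This yields a second-order estimate, a stability result for composed contingent derivatives, and the sharp bound $2m-2$ for Pareto frontiers of compact convex subsets of the unit cube.

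Three questions remain open. We do not know whether $\operatorname{cl}G(t)$ can be replaced by $E(t)$ in Theorem 3.4(ii) when the efficient sets are not closed. We also do not know whether the subharmonic selection of Theorem 3.14 can always be made continuous. Finally, the estimates depend on the dimension only through $\kappa$, whereas the existence proof uses compactness. It is therefore natural to ask whether the selection theorem holds in Hilbert objective spaces ordered by a cone with a bounded base.
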